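\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\Ex}[1]{\mathbb{E}_x\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\Px}[1]{\mathbb{P}_x\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\one}[1]{\mathbf{1}_{#1}}
\newcommand{\ip}[2]{\langle {#1},{#2}\rangle}

\title{Monte Carlo testing with pooled Markov chains:\\ the factor of 2 without conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barber and Ramdas showed that a Monte Carlo p-value is valid up to a factor of $2$ when the copies are drawn, independently given the data, from a forward--backward kernel. They asked whether a similar guarantee holds for serially dependent copies. We study the sampler that runs $d$ Markov chains of length $k$ from the observed data and pools all $dk$ iterates. Their setting is $k=1$. We prove that once $d$ exceeds an absolute constant, the bound $\mathbb{P}\{p\leq\alpha\}\leq2\alpha$ holds for every length $k$ and every level $\alpha$, with no mixing assumption. The worst-case inflation factor is $2-\Theta(\sqrt{\log d/d})$, uniformly in $k$. The forward--backward condition can also be replaced by reversibility alone, at the cost of a factor $k/(k-1)$, which is optimal. The absolute constant is very large, so we also give explicit bounds for every $d\geq2$, whose leading constant tends to $2$ and is below $2.08$ for $100$ chains.
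\end{abstract}

\section{Introduction}
We observe $X$ in a standard Borel space $\cX$, and want to test the null hypothesis $X\sim Q_0$ using a fixed statistic $T:\cX\to\R$. A Monte Carlo test simulates copies of $X$ and rejects if few of them have a statistic as large as $T(X)$. When $Q_0$ cannot be sampled directly, the copies are usually produced by a Markov kernel $P$ that preserves $Q_0$, started at $X$. The data and the copies then need not be exchangeable, and if the chain mixes slowly the Type-I error can far exceed its nominal level.

\subsection{Parallel, serial, and pooled sampling}\label{sec:intro}
Given $X$, run $d$ independent chains for $k$ steps each:
\[X_{i,0}=X,\qquad X_{i,j}\sim P(\cdot\mid X_{i,j-1}),\qquad i=1,\dots,d,\quad j=1,\dots,k.\]
Using every iterate as a copy gives the \emph{pooled p-value}
\begin{equation}\label{eqn:p}
p_{d,k}=\frac{1+B}{1+dk},\qquad B=\sum_{i=1}^dB_i,\qquad B_i=\sum_{j=1}^k\One{T(X_{i,j})\geq T(X)}.
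\end{equation}
The case $k=1$ is parallel sampling, and $d=1$ is serial sampling. Pooling has the stability of parallel sampling, since $\mathrm{Var}(p_{d,k}\mid X)\leq 1/(4d)$. It also allows p-values as small as $1/(dk+1)$, whereas keeping only the last state of each chain allows nothing below $1/(d+1)$.

\subsubsection{Existing guarantees}\label{sec:existing}
Let $X\sim Q_0$ and $X'\mid X\sim P(\cdot\mid X)$. \citet{BR} call $P$ a \emph{forward--backward} kernel if $X$ and $X'$ are conditionally i.i.d.\ given some latent variable $Y$. Their main result (Theorem 1) is that, for such a kernel,
\begin{equation}\label{eqn:BR}
\PP{p_{d,1}\leq\alpha}\leq2\alpha\quad\textnormal{for all $d\geq1$ and $\alpha\in[0,1]$.}
\end{equation}
The proof relies on $B$ being binomial given $X$, which fails for $k>1$. They leave serial sampling as an open question.

A single chain cannot satisfy such a bound. For reversible $P$, \citet{CFP} prove $\PP{p_{1,k}\leq\alpha}\leq\sqrt{2\alpha}$ and show that the square root is necessary. For two chains, \citet[Theorem 2.6 and its proof]{CFMP} show that
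\begin{equation}\label{eqn:CFMP}
\PP{B_1+B_2\leq\ell}\leq\frac{\ell+1}{k+1}\quad\textnormal{for all integers $\ell\geq0$.}
\end{equation}
For $d\geq2$ this gives $\PP{p_{d,k}\leq\alpha}\leq d\alpha$, which deteriorates as chains are added.

Two further bounds follow by averaging p-values or p*-variables \citep{Ruschendorf,Meng,Wang}. Averaging the parallel p-values of \citet{BR} over the $k$ depths gives $2\alpha+2/(d+1)$ for forward--backward kernels. Averaging~\eqref{eqn:CFMP} over pairs of chains gives $4\alpha+2/(k+1)$. When $d$ and $k$ are both large, the additive terms dominate at the small levels that pooling is meant to reach.

\subsection{Our contributions}
We extend~\eqref{eqn:BR} from $k=1$ to every $k$, with no additive term, provided that $d$ exceeds an absolute constant. We determine the order at which the worst-case factor approaches $2$, and we show that for $k\geq2$ reversibility can replace the forward--backward condition at a small and unavoidable cost. For every $d\geq2$ we give explicit bounds with somewhat larger constants.

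\section{Theoretical guarantees}
Throughout, $X\sim Q_0$ and $P$ is reversible with respect to $Q_0$. Thus $P$ is a self-adjoint contraction of $L^2(Q_0)$, whose inner product we write as $\ip{\cdot}{\cdot}$. We call $P$ \emph{positive} if $\ip{f}{Pf}\geq0$ for all $f$. Every forward--backward kernel is reversible and positive, because $(X,X')$ is exchangeable and $\EE{f(X)f(X')}=\EE{\mathbb{E}[f(X)\mid Y]^2}$. Define the effective chain length
\[\kappa=\begin{cases}k,&\textnormal{if $P$ is positive},\\ k-1,&\textnormal{otherwise.}\end{cases}\]
We always assume $\kappa\geq1$.

\subsection{A factor-of-2 guarantee for chains of any length}
\begin{theorem}\label{thm1}
There are absolute constants $d_0$ and $c>0$ such that, for every reversible $P$, every $d\geq d_0$ and every $k$ with $\kappa\geq1$,
\[\PP{p_{d,k}\leq\alpha}\leq\frac{k}{\kappa}\left(2-c\sqrt{\frac{\log d}{d}}\right)\alpha\quad\textnormal{for all $\alpha\in[0,1]$.}\]
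In particular, if $P$ is a forward--backward kernel and $d\geq d_0$, then
\[\PP{p_{d,k}\leq\alpha}\leq2\alpha\quad\textnormal{for all $k\geq1$ and $\alpha\in[0,1]$.}\]
\end{theorem}
\noindent The threshold $d_0$ does not depend on $k$, $\alpha$, $T$ or $P$. A fixed number of chains therefore suffices for arbitrarily many copies and arbitrarily small levels. For $d\geq d_0$ and $k\geq(2/c)\sqrt{d/\log d}$, the theorem gives the bound $2\alpha$ for \emph{every} reversible kernel.

The next result, proved in Appendix~\ref{app:sharp}, shows that the constant $2$, the order of the correction, and the factor $k/\kappa$ are all optimal.
\begin{proposition}\label{prop:sharp}
\textnormal{(a)} Let $d\geq2$, $k\geq1$ and $2\leq\ell\leq dk/2$ be integers, and set $n=\min\{\ell,d\}$ and $\alpha=\frac{\ell+1}{dk+1}$. There exist $Q_0$, $T$ and a forward--backward kernel for which
\[\PP{p_{d,k}\leq\alpha}\geq\left(2-18\sqrt{\frac{\log n}{n}}\right)\alpha.\]
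\textnormal{(b)} Let $k\geq2$ and $r<2k/(k-1)$. There exist $Q_0$, $T$, a reversible kernel and $\alpha>0$ for which $\PP{p_{d,k}\leq\alpha}>r\alpha$ for all sufficiently large $d$.
\end{proposition}
\noindent Taking $\ell=\lfloor d/2\rfloor$ in (a), we conclude that the supremum of $\PP{p_{d,k}\leq\alpha}/\alpha$, over all levels and all forward--backward examples, is $2-\Theta(\sqrt{\log d/d})$ uniformly in $k$.

\subsection{Explicit bounds for any number of chains}
The value of $d_0$ produced by our proof is far too large for numerical use. The following bounds apply to any number of chains from two upward.
\begin{theorem}\label{thm2}
Let $P$ be reversible, $d\geq2$, $\kappa\geq1$ and $\alpha\in[0,1]$. Then
\begin{equation}\label{eqn:e}
\PP{p_{d,k}\leq\alpha}\leq\frac{k}{\kappa}\cdot\frac{ed}{d-1}\,\alpha.
\end{equation}
Moreover, for every $\lambda>0$,
\begin{equation}\label{eqn:C}
\PP{p_{d,k}\leq\alpha}\leq\frac{k}{\kappa}\,C(d,\lambda)\left(\alpha+\frac{\lambda}{dk}\right),\qquad
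C(d,\lambda)=\frac{d}{\lambda}\left(e^{2\lambda/d}-1+\frac{e^{-\lambda(1-2/d)}}{d-1}\right).
\end{equation}
\end{theorem}
\noindent We have $C(d,\log d)=2+O(\log d/d)$, and numerically
\[C(10,2)<2.58,\qquad C(100,3)<2.08,\qquad C(1000,5)<2.012.\]
The additive term in~\eqref{eqn:C} is on the scale $1/(dk)$ of the smallest attainable p-value. For positive kernels, using~\eqref{eqn:CFMP} when $d\leq3$ and~\eqref{eqn:e} when $d\geq4$ gives
\begin{equation}\label{eqn:universal}
\PP{p_{d,k}\leq\alpha}\leq3.63\,\alpha\quad\textnormal{for all $d\geq2$, $k\geq1$ and $\alpha\in[0,1]$.}
\end{equation}

\section{Applications}
\subsection{Reversible and non-reversible MCMC}
Let $\pi$ be a Markov kernel with stationary distribution $Q_0$.

\begin{example}[Keeping every iterate of a reversible chain]
If $\pi$ is reversible, take $P=\pi$. With $d=100$ and $k=10^4$, Theorem~\ref{thm2} gives
\[\PP{p_{d,k}\leq\alpha}\leq2.08\,(\alpha+3\cdot10^{-6}).\]
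At $\alpha=10^{-5}$ this is below $2.8\cdot10^{-5}$, while the best bound in Section~\ref{sec:existing} is about $2.4\cdot10^{-4}$.
\end{example}
\noindent For parallel sampling, \citet{BR} found that an odd number of steps can invalidate the test. Under pooling with $k\geq2$, the iterates at odd times can all be kept.

\begin{example}[Non-reversible chains]
Let one step of $P$ be a step of $\pi$ followed by a step of its time reversal. This is a forward--backward kernel, with the intermediate state as $Y$. Both theorems therefore apply with $\kappa=k$.
\end{example}

\subsection{Constrained permutation testing}
Suppose the coordinates of $X$ are exchangeable under the null. Let $\Sigma$ be a set of permitted permutations that is closed under inversion but need not be a group. Applying a uniformly random element of $\Sigma$ defines a reversible kernel. \citet{BR} show that the test with $k=1$ can be grossly invalid, and repair it by using only products of two independent permutations. Our theorems cover the test that ranks $T(X)$ among all partial products along $d$ random walks, of any length $k\geq2$.

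\section{Proofs of main results}
Both theorems rest on one inequality for a pair of chains, which we prove first. We write $\mathbb{P}_x$ and $\mathbb{E}_x$ for probability and expectation given $X=x$. Under $\mathbb{P}_x$ the counts $B_1,\dots,B_d$ are i.i.d. Inside $\mathbb{E}$, functions on $\cX$ are evaluated at $X$.

\subsection{Preliminaries}
Let $(Z_t)_{t\in\mathbb{Z}}$ be a stationary chain with kernel $P$. By reversibility, its past and its future are independent $P$-chains given $Z_0$, so they can play the roles of two of our $d$ chains.

Every bounded $f\geq0$ satisfies
\begin{equation}\label{eqn:form}
\sum_{j=1}^k\ip{f}{P^jf}\geq\kappa\ip{f}{1}^2.
\end{equation}
Indeed, with $f_0=f-\ip{f}{1}$ we have $\ip{f}{P^jf}=\ip{f}{1}^2+\ip{f_0}{P^jf_0}$, which proves~\eqref{eqn:form} for positive $P$. Otherwise, discard the term $\ip{f}{Pf}$, which is nonnegative because $f\geq0$. The operator $P^2+\dots+P^k$ is positive semidefinite, since $t^2+\dots+t^k\geq0$ on $[-1,1]$, and~\eqref{eqn:form} follows.

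\subsubsection{A packing inequality}
For a measurable $S\subseteq\cX$ and $q\in(0,1]$, define (with $0^0=1$)
\[B_1^S=\sum_{j=1}^k\One{X_{1,j}\in S,\ T(X_{1,j})\geq T(X)},\qquad G_{q,S}(x)=\Ex{(1-q)^{B_1^S}}.\]
Write $G_q=G_{q,\cX}$, so that $G_q\leq G_{q,S}$ and $\Ex{(1-q)^B}=G_q(x)^d$.

\begin{lemma}\label{lem:packing}
If $s=Q_0(S)$, then
\begin{equation}\label{eqn:packing}
\EE{\one{S}G_{q,S}^2}\leq\frac{s}{1+\kappa qs}\qquad\textnormal{and}\qquad\EE{\one{S}(1-G_{q,S})}\geq\frac{\kappa qs^2}{2(1+\kappa qs)}.
\end{equation}
Both inequalities also hold with $G_q$ in place of $G_{q,S}$.
\end{lemma}
\begin{proof}
Since $1-u\geq(1-u^2)/2$ and $G_q\leq G_{q,S}$, it suffices to prove the first inequality. We may assume $s>0$.

Let $(U_t)$ be i.i.d.\ Bernoulli$(q)$ variables, independent of $(Z_t)$. Call $t$ \emph{marked} if $U_t=1$ and $Z_t\in S$. Call a marked $t$ a \emph{peak} if no other marked $t'$ with $|t'-t|\leq k$ has $T(Z_{t'})\geq T(Z_t)$. Conditioning on $Z_t$ gives
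\[\PP{\textnormal{$t$ is a peak}}=q\,\EE{\one{S}G_{q,S}^2}.\]
Any two peaks are more than $k$ apart.

Now scan $t=1,2,\dots$, and \emph{select} a marked time whenever none of the preceding $k$ times was selected. The indicators of selection satisfy $\xi_t=0$ for $t\leq0$, and
\begin{equation}\label{eqn:greedy}
\xi_t=U_t\one{S}(Z_t)\Big(1-\sum_{j=1}^k\xi_{t-j}\Big),\qquad t\geq1.
\end{equation}
Each marked time in $[1,N]$ lies in $[t,t+k]$ for some selected $t\leq N$, and each such interval contains at most one peak. So $[1,N]$ contains at least as many selected times as peaks, and
\begin{equation}\label{eqn:peaks}
q\,\EE{\one{S}G_{q,S}^2}\leq\mu_N:=\frac1N\sum_{t=1}^N\EE{\xi_t}.
\end{equation}

Define $f_t:\cX\to[0,1]$ by $f_t(Z_t)=\mathbb{E}[\xi_t\mid Z_t]$. The variable $\xi_{t-j}$ depends only on the chain and the coins up to time $t-j$. The Markov property and reversibility therefore give $\mathbb{E}[\xi_{t-j}\mid Z_t]=P^jf_{t-j}(Z_t)$. By~\eqref{eqn:greedy},
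\[f_t=q\one{S}\Big(1-\sum_{j=1}^kP^jf_{t-j}\Big)\quad\textnormal{$Q_0$-almost everywhere, for $t\geq1$.}\]
Let $f=\frac1N\sum_{t=1}^Nf_t$. This function is nonnegative, vanishes outside $S$, and has mean $\mu_N>0$. Since $\frac1N\sum_{t=1}^Nf_{t-j}\geq f-k/N$ for $1\leq j\leq k$, averaging the last display yields
\[f\leq q\one{S}\Big(1+\frac{k^2}{N}-\sum_{j=1}^kP^jf\Big).\]
Multiply by $f/q$ and integrate. By~\eqref{eqn:form} and the Cauchy--Schwarz bound $\ip{f}{f}\geq\mu_N^2/s$,
\[\frac{\mu_N^2}{qs}+\kappa\mu_N^2\leq\frac{\ip{f}{f}}{q}+\sum_{j=1}^k\ip{f}{P^jf}\leq\Big(1+\frac{k^2}{N}\Big)\mu_N.\]
Thus $\limsup_N\mu_N\leq qs/(1+\kappa qs)$, and~\eqref{eqn:peaks} completes the proof.
\end{proof}

\subsubsection{A convex comparison}
\begin{lemma}\label{lem:convex}
If $\phi:[0,1]\to\R$ is continuous, convex and nondecreasing, with $\phi(0)=0$, then
\[\EE{\phi(G_q^2)}\leq\frac1{\kappa q}\int_0^\infty\phi\big((1+y)^{-2}\big)\,\mathrm{d}y.\]
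In particular,
\begin{equation}\label{eqn:moment}
\EE{G_q^r}\leq\frac1{\kappa q(r-1)}\quad\textnormal{for all real $r\geq2$.}
\end{equation}
\end{lemma}
\begin{proof}
Every such $\phi$ is a nonnegative mixture of the functions $v\mapsto(v-u)_+$ with $u\in[0,1)$, so it suffices to treat these. Let $S=\{G_q^2>u\}$ and $s=Q_0(S)$. By Lemma~\ref{lem:packing},
\[\EE{(G_q^2-u)_+}\leq\frac{s}{1+\kappa qs}-us=\frac1{\kappa q}\int_0^{\kappa qs}\big((1+y)^{-2}-u\big)\,\mathrm{d}y,\]
which is at most the claimed integral. For~\eqref{eqn:moment}, take $\phi(v)=v^{r/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
We first remove ties. Attach a fresh uniform variable to the data and to each iterate, and compare the pairs (statistic, uniform) lexicographically. The enlarged kernel is reversible, and is positive if $P$ is. The count $B$ can only decrease, and all our arguments use $T$ only through comparisons. We may therefore assume that ties have probability zero.

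Let $\ell=\lfloor\alpha(dk+1)\rfloor-1$, so that $\{p_{d,k}\leq\alpha\}=\{B\leq\ell\}$. We may assume $\ell\geq0$. Since $\ell\leq dk$,
\begin{equation}\label{eqn:ell}
\frac{\ell}{dk}\leq\frac{\ell+1}{dk+1}\leq\alpha.
\end{equation}
We treat the cases $\ell\geq n_0$ and $\ell<n_0$ separately. Here $n_0$ is a large absolute constant, and $d_0\geq n_0$ will be chosen afterwards.

\paragraph{Large ranks.}
Suppose $n:=\min\{\ell,d\}\geq n_0$, and set
\[\eta=\sqrt{\frac{\log n}{n}},\qquad\tau=\frac{\ell}{d\kappa},\qquad a=\frac{\ell}{d},\qquad b=\lfloor1.05a\rfloor,\qquad\delta=10^{-5}.\]
We will show that, for an absolute constant $c>0$,
\begin{equation}\label{eqn:goal}
\PP{B\leq\ell}\leq(2-c\eta)\tau.
\end{equation}
This suffices, by~\eqref{eqn:ell} and because $\eta\geq\sqrt{\log d/d}$.

The packing inequality will give the bound $(2+O(\eta^2))\tau$. To go below $2\tau$, we show that $B$ must fluctuate at a fixed fraction of the relevant states, and that this saves a term of order $\eta$. These are the roles of the next two lemmas, which are proved in Appendices~\ref{app:flat} and~\ref{app:anti}.

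\begin{lemma}\label{lem:flat}
The set $S=\{x:\Px{B_1>b}<\delta n/d\}$ satisfies $Q_0(S)\leq1.9\tau$.
\end{lemma}

\begin{lemma}\label{lem:anti}
There is an absolute constant $\epsilon\in(0,1)$ such that the following holds once $n$ exceeds an absolute constant. If $x\notin S$ and $\Px{(1-\epsilon\eta)\ell\leq B\leq\ell}\geq1/2$, then $\Px{B>\ell}\geq n^{-1/4}/16$.
\end{lemma}

Let $\lambda=5\log n$ and $q=\lambda/\ell$. Both $q$ and $\lambda/d$ are at most $5\eta^2$. By taking $n_0$ large, we may assume that both are at most $1/20$, that $\lambda\geq12$, and that $n\geq100$. Define
\[g(x)=\Px{B\leq\ell},\qquad y=\frac{d}{\lambda}(1-G_q),\qquad z=y-1-q,\qquad A=\{x:y(x)\leq3/2\}.\]
We have $G_q^d\leq e^{-\lambda y}$ and $-\log(1-q)\leq q+q^2$. Markov's inequality for $(1-q)^B$ therefore gives
\begin{equation}\label{eqn:chernoff}
g\leq e^{\lambda(1+q)}G_q^d\leq e^{-\lambda z}.
\end{equation}

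\emph{Step 1: states outside $A$.} On $A^c$ we have $G_q^{5d/6}\leq e^{-5\lambda/4}$, and so $g\leq e^{-\lambda/5}G_q^{d/6}=G_q^{d/6}/n$. By~\eqref{eqn:moment},
\begin{equation}\label{eqn:outside}
\EE{\one{A^c}g}\leq\frac1n\cdot\frac{12}{\kappa qd}=\frac{12\tau}{n\lambda}\leq\frac{\tau}{n}.
\end{equation}

\emph{Step 2: a linear majorant on $A$.} Let $\Delta=1-z-g$. Where $z\leq0$, we have $\Delta\geq|z|$. Where $0\leq z\leq1/2$, convexity and~\eqref{eqn:chernoff} give $g\leq1-\frac32z$, so $\Delta\geq z/2$. Hence, on $A$,
\begin{equation}\label{eqn:Delta}
\Delta\geq0,\qquad y\geq1-2\Delta,\qquad1-g=\Delta+z\leq3\Delta.
\end{equation}
Next let $s=Q_0(A)$. Lemma~\ref{lem:packing} gives
\[\frac32s\geq\EE{\one{A}y}\geq\frac{d}{\lambda}\cdot\frac{\kappa qs^2}{2(1+\kappa qs)}.\]
Comparing the two ends shows that $1/(1+\kappa qs)\geq1-3\lambda/d$. As $d\kappa q/\lambda=1/\tau$, it follows that
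\begin{equation}\label{eqn:inside}
\EE{\one{A}(1-z)}\leq(2+q)s-\Big(1-\frac{3\lambda}{d}\Big)\frac{s^2}{2\tau}\leq\frac{(2+q)^2\tau}{2(1-3\lambda/d)}\leq(2+C_1\eta^2)\tau
\end{equation}
for an absolute constant $C_1$.

\emph{Step 3: $\Delta>\epsilon\eta/32$ on $A\setminus S$.} Fix $x\in A\setminus S$, and suppose instead that $\Delta=\Delta(x)\leq\epsilon\eta/32$. Put
\[W_i=\frac{1-(1-q)^{B_i}}{q},\qquad W=\sum_{i=1}^dW_i.\]
Then $0\leq W_i\leq\min\{B_i,1/q\}$, and $\Ex{W}=\ell y(x)$ lies between $(1-2\Delta)\ell$ and $3\ell/2$. At the first index where the partial sums of the $W_i$ exceed $\ell$, the overshoot is at most $1/q\leq\ell/2$, and the sum of the remaining terms has conditional mean at most $\Ex{W}$. Using $W\leq B$ and~\eqref{eqn:Delta}, we obtain
\[\Ex{(W-\ell)_+}\leq2\ell\,\Px{W>\ell}\leq6\Delta\ell.\]
Consequently,
\[\Ex{(\ell-B)_+}\leq\Ex{(\ell-W)_+}=\ell-\Ex{W}+\Ex{(W-\ell)_+}\leq8\Delta\ell.\]
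Markov's inequality gives $\Px{B<(1-\epsilon\eta)\ell}\leq1/4$, and we also have $\Px{B>\ell}\leq3\Delta\leq1/4$. Lemma~\ref{lem:anti} now yields $n^{-1/4}/16\leq3\Delta\leq\eta$, which is false for large $n$.

\emph{Step 4: conclusion.} If $\EE{g}\leq1.95\tau$, then~\eqref{eqn:goal} holds for any $c\leq0.05$. Otherwise~\eqref{eqn:outside} gives $Q_0(A)\geq\EE{\one{A}g}\geq1.94\tau$, so $Q_0(A\setminus S)\geq0.04\tau$ by Lemma~\ref{lem:flat}. Steps 1--3 then give
\[\EE{g}=\EE{\one{A^c}g}+\EE{\one{A}(1-z)}-\EE{\one{A}\Delta}\leq\Big(2+\frac1n+C_1\eta^2-\frac{\epsilon\eta}{800}\Big)\tau.\]
For $n_0$ large, this proves~\eqref{eqn:goal} with $c=\epsilon/1600$.

\paragraph{Small ranks.}
Now $n_0$ is fixed and $0\leq\ell<n_0$. Let $j=2\ell+1$ and $D=\lfloor d/2\rfloor$, and take $d_0$ large enough that $D>j$. Form $D$ disjoint pairs of chains, and let $M$ be the number of pairs whose total count is positive. Then $M\leq B$, and $M\mid X\sim\mathrm{Binomial}(D,1-G_1(X)^2)$.

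The function $\phi(v)=\EE{(j-\mathrm{Binomial}(D,1-v))_+}$ vanishes at $0$. It is convex and nondecreasing, being a Bernstein polynomial of a function with these properties. Apply Lemma~\ref{lem:convex} with $q=1$, substitute $v=(1+y)^{-2}$, and use $v^{-3/2}\leq v^{-2}$:
\begin{align*}
(\ell+1)\,\PP{B\leq\ell}&\leq\EE{(j-M)_+}\leq\frac1{2\kappa}\int_0^1\phi(v)v^{-3/2}\,\mathrm{d}v\\
&\leq\frac1{2\kappa}\sum_{i=0}^{j-1}(j-i)\binom Di\int_0^1(1-v)^iv^{D-i-2}\,\mathrm{d}v\\
&=\frac1{2\kappa}\sum_{i=0}^{j-1}\frac{(j-i)D}{(D-i)(D-i-1)}\leq\frac{j(j+1)D}{4\kappa(D-j)^2}.
\end{align*}
By~\eqref{eqn:ell} we have $\alpha\geq(\ell+1)/(k(d+1))$, and therefore
\[\PP{B\leq\ell}\leq\frac{k}{\kappa}\,\alpha\cdot\frac{2\ell+1}{\ell+1}\cdot\frac{D(d+1)}{2(D-j)^2}.\]
Here $\frac{2\ell+1}{\ell+1}\leq2-1/n_0$, and the last fraction tends to $1$ as $d\to\infty$, uniformly over $\ell<n_0$. Their product is thus at most $2-c\sqrt{\log d/d}$ for all $d\geq d_0$, if $d_0$ is large enough. \qed

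\subsection{Proof of Theorem~\ref{thm2}}
\paragraph{The bound~\eqref{eqn:e}.}
Define $\ell$ as above. We may assume $\ell\geq0$ and $\alpha<1/2$, so that $2(\ell+1)\leq dk$. Take $q=1/(\ell+1)$. Markov's inequality and~\eqref{eqn:moment} give
\[\PP{B\leq\ell}\leq(1-q)^{-\ell}\,\EE{G_q^d}\leq(1-q)^{-\ell}\frac{\ell+1}{\kappa(d-1)}.\]
For $\ell\geq1$, the trapezoid rule gives $\log(1+1/\ell)\leq\frac12\big(\frac1\ell+\frac1{\ell+1}\big)$. Hence
\[(1-q)^{-\ell}\leq\exp\Big(1-\frac1{2(\ell+1)}\Big)\leq e^{1-1/(dk)}\leq\frac{e\,dk}{dk+1},\]
which also holds for $\ell=0$. The claim now follows from~\eqref{eqn:ell}.

\paragraph{The bound~\eqref{eqn:C}.}
Assume $\alpha>0$ and let $L=\alpha dk$, so that $p_{d,k}\leq\alpha$ implies $B\leq L$. Set $q=1-e^{-\lambda/L}$, $v_0=e^{-2\lambda/d}$ and $h(v)=(v/v_0)^{d/2}$. Markov's inequality gives
\[\Px{B\leq L}\leq\min\{1,h(G_q(x)^2)\}.\]
Let $\phi=h$ on $[0,v_0^2]$. On $[v_0^2,1]$, let $\phi$ be the affine function that agrees with $h$ at $v_0^2$ and at $v_0$. Since $h$ is convex and $h(v_0)=1$, the function $\phi$ satisfies the conditions of Lemma~\ref{lem:convex} and dominates $\min\{1,h\}$.

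Let $y_0=1/v_0-1$. For $y\in[0,y_0]$, the quantity $(1+y)^{-2}$ lies in $[v_0^2,1]$, and its average over this interval is $v_0$. As $\phi(v_0)=1$,
\[\int_0^\infty\phi\big((1+y)^{-2}\big)\,\mathrm{d}y=y_0+v_0^{-d/2}\int_{y_0}^\infty(1+y)^{-d}\,\mathrm{d}y=\frac1{v_0}-1+\frac{v_0^{d/2-1}}{d-1}=\frac{\lambda}{d}\,C(d,\lambda).\]
Lemma~\ref{lem:convex} and the inequality $1/q\leq1+L/\lambda$ give $\PP{B\leq L}\leq C(d,\lambda)(L+\lambda)/(d\kappa)$, which is~\eqref{eqn:C}. \qed

\section{Discussion}
The factor-of-$2$ guarantee does not require conditionally independent copies. It survives arbitrarily strong serial dependence within the chains, provided that a fixed number of independent chains are started from the data.

\paragraph{Relation to MCMC significance tests.}
The tests of \citet{BC}, the star-split test of \citet{CFMP}, and the tree methods of \citet{Howes} are exactly valid. They achieve this by placing the data at a random position in the sampling scheme, or by passing through a shared hub. Either device can leave substantial randomness in the p-value. \citet{CFMP} also use many trajectories from the observed state, but rank that state within each trajectory separately, to make inference about an effect size. Our results concern the ordinary rank in the pooled sample.

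\paragraph{Relation to earlier techniques.}
Joining two chains into one stationary trajectory, and counting well-separated extreme points, is the method of \citet{CFP,CFMP}. Lemma~\ref{lem:packing} adds the dependence on $Q_0(S)$, which is what lets the bounds improve as $d$ grows. Random thinning as a way to pass from extreme points to points of low rank is the technique of \citet{CS}. The recursion~\eqref{eqn:greedy} describes a single-server loss system, and for positive $P$ our estimate says that independent arrivals maximize its throughput. Comparisons of this kind go back to \citet{Ross} and \citet{FR}. The perturbation argument for Lemma~\ref{lem:anti} is in the spirit of \citet{Chatterjee}. Proposition~\ref{prop:sharp} builds on a random walk example like that of \citet{CFP}, and the sharpness of the constant $2$ for posterior predictive p-values (where $k=1$ and $d=\infty$) was shown by \citet{RL}.

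\paragraph{Limitations.}
For $3\leq d<d_0$ and general $k$, we have not proved the constant $2$. In that range we have only Theorem~\ref{thm2} and~\eqref{eqn:universal}. We conjecture that the bound $2\alpha$ holds for all $d\geq2$ when $P$ is positive. As in~\eqref{eqn:BR}, the statistic must be fixed in advance, and so must $d$ and $k$.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
Let $s=Q_0(S)$, which we may assume is positive. We must show that $\kappa s\leq1.9a$.

If $b=0$, then $a<1$ and $n/d=a$, so $1-G_1\leq\delta a$ on $S$. Lemma~\ref{lem:packing} with $q=1$ gives $\kappa s/(1+\kappa s)\leq2\delta a$, and hence $\kappa s\leq a$.

Now let $b\geq1$. On $S$ we have $\Px{B_1>b}\leq\delta$. In the stationary chain, call $t$ \emph{good} if $Z_t\in S$ and, on each side of $t$, at most $b$ of the nearest $k$ states have a larger statistic than $Z_t$. Each $t$ is good with probability at least $(1-2\delta)s$. Any $k$ consecutive times include at most $2b+1$ good times, as one sees by considering the good time with the smallest statistic. So the number $N$ of good times in $[1,2k]$ satisfies
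\[N\leq4b+2,\qquad\EE{N}\geq2k(1-2\delta)s.\]
In particular, $\kappa s\leq3.1b$.

For $t\in[1,k]$, let $R_t$ count the times $t'\in(t,t+k]$ with $Z_{t'}\in S$ and $T(Z_{t'})>T(Z_t)$. For $t\in[k+1,2k]$, define $R_t$ in the same way using $[t-k,t)$. Each pair $(Z_t,R_t)$ has the law of $(X,B_1^S)$, and all of these windows lie inside $[1,2k]$. List the times $t\in[1,2k]$ with $Z_t\in S$ in decreasing order of their statistics. There are at least $N$ of them, and the one in position $i=0,1,\dots$ has $R_t\leq i$. Therefore
\[\sum_{t=1}^{2k}\one{S}(Z_t)(b-R_t)_+\geq\sum_{i=0}^{N-1}(b-i)_+\geq\frac{N}{4b+2}\cdot\frac{b(b+1)}{2}\geq\frac{bN}{8},\]
where the second inequality holds because the summands are nonincreasing and $N\leq4b+2$. Taking expectations,
\[\EE{\one{S}(b-B_1^S)_+}\geq(1-2\delta)\,bs/8.\]

We now apply Lemma~\ref{lem:packing} with $q=1/(200b)$. Since
\[\frac{1-(1-q)^{B_1^S}}{q}\leq b-(b-B_1^S)_++\frac{\One{B_1>b}}{q},\]
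the second inequality in~\eqref{eqn:packing} gives
\[\frac{\kappa s^2}{2(1+\kappa qs)}\leq bs\Big(1-\frac{1-2\delta}{8}+200\delta\Big)\leq0.878\,bs.\]
As $\kappa qs\leq0.016$, we conclude that $\kappa s\leq2\cdot1.016\cdot0.878\,b\leq1.8b\leq1.9a$. \qed

\subsection{Proof of Lemma~\ref{lem:anti}}\label{app:anti}
Let $\nu$ be the law of $B_1$ under $\mathbb{P}_x$. Let $I$ be the set of integers in $[0,1.02a]$, and let $J$ be the set of integers greater than $b$. Every element of $J$ exceeds every element of $I$ by at least $\max\{1,0.03a\}\geq0.03\,\ell/n$. Since $x\notin S$, we have $\nu(J)\geq\delta n/d$. On the event $\{B\leq\ell\}$, at least $d-d/1.02=d/51$ of the $B_i$ lie in $I$.

Set $\beta=\sqrt\delta/2$, $\epsilon=10^{-4}\beta$ and $\theta=\beta\eta n/d\leq1$. Independently for each $i$ with $B_i\in I$, replace $B_i$ with probability $\theta$ by a fresh draw from $\nu(\cdot\mid J)$. Let $B'$ be the sum of the resulting variables.

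Given any $(B_1,\dots,B_d)$ with $B\leq\ell$, the number of replacements is binomial with mean at least $\beta\eta n/51$. Since $\eta n\to\infty$, Chebyshev's inequality shows that for large $n$ this number is at least $\beta\eta n/100$ with probability at least $1/2$. In that case $B'-B\geq3\cdot10^{-4}\beta\eta\ell>\epsilon\eta\ell$. The hypothesis of the lemma thus gives $\Px{B'>\ell}\geq1/4$.

The modified variables are i.i.d. Their density with respect to $\nu$ equals $1-\theta$ on $I$, equals $1+\theta\nu(I)/\nu(J)$ on $J$, and equals $1$ elsewhere. Its second moment under $\nu$ is
\[1+\theta^2\nu(I)+\frac{\theta^2\nu(I)^2}{\nu(J)}\leq1+\frac{\theta^2}{\nu(J)}\leq1+\frac{\log n}{4d}.\]
The joint density therefore has second moment at most $n^{1/4}$. By the Cauchy--Schwarz inequality, $1/16\leq\Px{B'>\ell}^2\leq n^{1/4}\,\Px{B>\ell}$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
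Let the state be $(w,\xi)\in[0,1)\times\{0,1\}$, with $Q_0=\mathrm{Unif}[0,1)\times\mathrm{Bernoulli}(s)$ and $T(w,\xi)=w+2\xi$. In one step, $w$ moves to $Y=w+\zeta$ and then to $Y+\zeta'$, both modulo $1$, where $\zeta,\zeta'$ are independent and uniform on $[-h,h]$. The coordinate $\xi$ evolves independently of $w$, as specified below.

Let $E$ be the set of states with $\xi=1$ and $2kh<w<1-2kh$, so that $Q_0(E)=s(1-4kh)$. A chain started in $E$ does not wrap around within $k$ steps. An iterate then contributes to $B$ exactly when its second coordinate is $1$ and its displacement is nonnegative. The latter event has probability $1/2$.

\paragraph{Part (a).}
Redraw $\xi\sim\mathrm{Bernoulli}(s)$ at each step. The kernel is then forward--backward, with latent variable $Y$. Let $\eta=\sqrt{\log n/n}$. We may assume $\eta<1/9$, which forces $n\geq3$ and so $n^{-1/2}\leq\eta$. Set
\[\gamma=6\eta,\qquad s=\frac{2(1-\gamma)\ell}{dk},\qquad h=\frac{\eta}{4k},\qquad\mu=ks\leq\frac{2\ell}{d},\qquad u=\frac{\gamma n}{36\ell}.\]
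For $x\in E$ we have $\Ex{B_1}=\mu/2$, and $B_1\leq V$ for a variable $V\sim\mathrm{Binomial}(k,s)$. Note that $u\leq1$ and $2\mu u\leq1$. The function $e^t-1-t$ is increasing on $[0,\infty)$ and at most $t^2$ on $[0,1]$, so
\[\Ex{e^{uB_1}-1-uB_1}\leq\Ex{e^{uV}-1-uV}\leq e^{\mu u+\mu u^2}-1-\mu u\leq(\mu+4\mu^2)u^2.\]
Since $d(\mu+4\mu^2)\leq18\ell^2/n$, Markov's inequality gives
\[\Px{B>\ell}\leq\exp\big(-u\gamma\ell+18u^2\ell^2/n\big)=e^{-\gamma^2n/72}=n^{-1/2}\leq\eta.\]
Finally, $\ell/(dk)\geq\alpha\ell/(\ell+1)\geq(1-\eta)\alpha$. Thus
\[\PP{p_{d,k}\leq\alpha}\geq s(1-\eta)^2\geq2(1-6\eta)(1-\eta)^3\alpha\geq(2-18\eta)\alpha.\]

\paragraph{Part (b).}
Take $s<1/2$ and $h=s/(4k)$. Let $\xi$ move from $1$ to $0$ with probability $1$, and from $0$ to $1$ with probability $s/(1-s)$. This chain is reversible for $\mathrm{Bernoulli}(s)$, so the full kernel is reversible for $Q_0$. For $x\in E$, the law of large numbers shows that, as $d\to\infty$, the p-value $p_{d,k}$ converges almost surely to
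\[\rho=\frac1{2k}\sum_{j=1}^k\left(s+(1-s)\Big(\frac{-s}{1-s}\Big)^j\right)=\frac{k-1}{2k}\,s+O(s^2).\]
With $\alpha=(1+s)\rho$, we obtain
\[\liminf_{d\to\infty}\frac{\PP{p_{d,k}\leq\alpha}}{\alpha}\geq\frac{s(1-s)}{(1+s)\rho}.\]
The right-hand side tends to $2k/(k-1)$ as $s\to0$. \qed

\end{document}
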